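# Causal Effect Identification with Agnostic Proxies of an Arbitrary Latent Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

A proxy of a latent confounder is agnostic if its causal links to the treatment and the outcome are unrestricted and unknown. Existing guarantees for such proxies require the confounder to consist of independent non-Gaussian scalars. We determine exactly what can be identified when the confounder is an arbitrary random vector in $\mathbb R^k$. The observed variables may be vectors too. They have total dimension $n$ and follow a linear model with non-Gaussian noise on an unknown acyclic graph. We prove that the causal effect is identifiable, for every law of the confounder and almost every loading matrix, if and only if $k<n$ and the treatment is not a parent of all other observed variables. For a scalar treatment and outcome, the minimum number of proxy coordinates is therefore $\max(1,k-1)$. Sufficiency extends to confounders of any dimension once $k$ is replaced by an invariant that we call the cumulant dimension. For scalar variables and $k<n$, we also give a polynomial-time algorithm that uses one cumulant tensor, of any fixed order at least five at which the noise cumulants are nonzero.

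## 1 Introduction

When a treatment $T$ and an outcome $O$ share an unmeasured cause $L$, other measured effects of $L$ can help to remove the resulting bias. An analyst who uses such proxies faces three questions: how many are needed, what must be known about their causal roles, and what must be assumed about $L$.

Classical proximal methods assume little about the law of $L$. However, they need two groups of proxies, each as rich as $L$ and each subject to exclusion restrictions [1, 2, 3]. The latent variable linear non-Gaussian acyclic model (lvLiNGAM) needs fewer proxies [4, 5]. Li and Liu [6] showed that it can also dispense with knowing the proxy's role: with one scalar confounder and one *agnostic* proxy $Z$, the effect is identifiable exactly when $T$ is not a parent of $Z$. For several confounders they require independent confounders, a separate proxy for each, and no edges between proxies.

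These lvLiNGAM results all assume that $L$ is built linearly from independent scalars. That is a strong assumption about the one variable nobody observes. It generally fails if the latent variables are nonlinearly related, share a volatility factor, or encode membership in three or more classes.

In this paper, $L$ has an arbitrary law. Any number of proxies is allowed, with unknown edges among themselves and to $(T,O)$. Each variable may be a vector whose noise coordinates are dependent. Our main result (Thm. 5) is as follows.

> Let $k$ be the dimension of $L$ and $n$ the total observed dimension. The effect of $T$ on $O$ is identifiable if and only if $k<n$ and $T$ is not a parent of all other observed variables. One algorithm covers every identifiable case, without knowing the graph or $k$.

In fact, only the size of the dependent groups inside $L$ matters. One scalar proxy suffices for any finite number of independent groups, each consisting of two arbitrarily dependent confounders.

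Overcomplete independent component analysis (ICA) does not apply here, because $L$ need not have any independent components. We work instead with the linear differential equations satisfied by the log characteristic function of the data. They form a polynomial ideal, from which causal effects can be read off by ideal quotients.

## 2 Preliminary

### § Model

The observed variables are $V_1,\dots,V_p$, with $V_i\in\mathbb R^{n_i}$. Two of them are $T$ and $O$, and the others are proxies. Their concatenation $X\in\mathbb R^n$ satisfies

$$X=AX+\Lambda L+\epsilon. \tag{1}$$

The block $A_{ij}$ is nonzero exactly when $V_j\to V_i$ in a directed acyclic graph $\mathcal G$. The vectors $L\in\mathbb R^k$ and $\epsilon_1,\dots,\epsilon_p$ are mutually independent. No moments are assumed, and constants count as Gaussian.

**Assumption 1.** For each $i$, no nonzero linear combination of the coordinates of $\epsilon_i$ is Gaussian.

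Let $M=(I-A)^{-1}$. Its block $M_{ij}$ is the causal effect of $V_j$ on $V_i$, and our target is $M_{OT}$. Write $M_i$ for the $i$-th column block and $S_i$ for its range. Since $M_{ii}=I$, the subspace $S_i$ determines $M_i$. With $G=M\Lambda$,

$$X=Y_0+Y_1+\dots+Y_p,\qquad Y_0=GL,\quad Y_i=M_i\epsilon_i. \tag{2}$$

### § Differential constraint

For a random vector $Y$, let $\Psi_Y(\xi)=\log\mathbb E e^{\mathrm i\xi^\top Y}$. This is a continuous function near $0$, with $\Psi_Y(0)=0$. Derivatives are taken in the sense of distributions. A *form* is a homogeneous real polynomial.

**Marcinkiewicz Theorem** (see [7]). *If $\Psi_Y$ equals a polynomial near $0$, then $Y$ is Gaussian.*

**Definition 1.** (Differential constraint) A form $q$ is a differential constraint of $Y$ if $q(\partial)\Psi_Y$ equals a polynomial near $0$. The constraints of degree $m$ form a vector space $\mathcal I_m(Y)$, and $\mathcal I(Y)=\bigoplus_m\mathcal I_m(Y)$ is an ideal.

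If $\Psi_Y$ is analytic, this says that contracting $q$ with the order-$d$ cumulant tensor gives zero for all large $d$.

**Definition 2.** (Cumulant dimension) Let $h_Y(m)$ be the codimension of $\mathcal I_m(Y)$ among the forms of degree $m$. The cumulant dimension $\delta(Y)$ is the least integer $\delta\ge0$ such that $h_Y(m)=O(m^{\delta-1})$.

**Proposition 1.** *We have $\delta(Y)\le\dim Y$, and $\delta(Y)=0$ iff $Y$ is Gaussian. Linear maps do not increase $\delta$. If $Y$ and $Y'$ are independent, then $\delta(Y+Y')\le\max(\delta(Y),\delta(Y'))$.*

Thus every linear mixture of finitely many independent scalars has $\delta\le1$. A vector made of independent groups of size at most $s$ has $\delta\le s$.

### § Faithfulness

For a homogeneous ideal $J$ and a set $F$ of forms, write $J:F=\{q: fq\in J\text{ for all }f\in F\}$.

**Definition 3.** (Detection) $F$ detects $Y$ if $\mathcal I(Y):F=\mathcal I(Y)$.

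For example, if $Y=bW$ with $W$ a non-Gaussian scalar, a form $f$ detects $Y$ iff $f(b)\ne0$.

Let $x_i$ denote the coordinate forms of $V_i$. A *partial residual* is the set of coordinates of $x_i-\sum_{j\in D}A_{ij}x_j$, for some $i$ and some index set $D$. The choice $D=\emptyset$ gives $x_i$. Taking all indices gives the full residual $\rho_i$.

**Assumption 2.** (a) Some form $Q\in\mathcal I(Y_0)$ detects each of $Y_1,\dots,Y_p$. (b) Every partial residual detects $Y_0$.

**Proposition 2.** *Fix $A$, noise laws satisfying Asmp. 1, and any law of $L$ with $\delta(L)<n$. Then Asmp. 2 holds for Lebesgue-almost every $\Lambda$.*

**Remark 1.** In the scalar setting of [6, Sec. 3], Asmp. 2 says that certain nonzero polynomials in the edge weights do not vanish. It therefore follows from the genericity assumption made there.

## 3 Main Results

We ask when the effect can be recovered with no knowledge of the confounder's law.

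**Definition 4.** (Identifiability) Fix $\mathcal G$, the dimensions $n_i$, and $k\ge1$. The effect is identifiable if some Borel function of the law of $X$ has the following property. For every $A$ with graph $\mathcal G$, all noise laws satisfying Asmp. 1, and every law of $L$ on $\mathbb R^k$, it equals $M_{OT}$ for almost every $\Lambda$.

Laws carry the weak topology. The exceptional set of loadings may depend on everything else, so a single pair of indistinguishable models does not refute identifiability.

### 3.1 High-level Intuition

Let $T,O,Z$ be scalars, let $T\to O$ be the only observed edge, with weight $\beta$, and let $L\in\mathbb R^2$ be arbitrary. Then

$$\Psi_X(\xi)=\Psi_{\epsilon_T}(\xi_T+\beta\xi_O)+\Psi_{\epsilon_O}(\xi_O)+\Psi_{\epsilon_Z}(\xi_Z)+\Psi_L(G^\top\xi).$$

Because $2<3$, some direction $v$ has $G^\top v=0$. Hence $\partial_T\partial_v\Psi_X$ is a function of $\xi_T+\beta\xi_O$ alone, which reveals $\beta$.

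The direction $v$ is unknown, but the proxy tells us when the confounder has been eliminated. If $Z$ detects the confounder, a derivative of $\Psi_X$ that does not depend on $\xi_Z$ can contain only a polynomial contribution from $L$. So we collect all such derivatives, differentiate once more in $\xi_T$, and see in which direction they vary.

### 3.2 Detailed Analysis

Following [6], we first treat an arbitrary known graph (flexibility) and then an unknown graph (uncertainty).

#### § Flexibility

For a set $F$ of linear forms, define

$$\mathcal S(i,F)=\text{the common kernel of the linear forms in }\ \mathcal I(X):\big(x_i\cdot(\mathcal I(X):F)\big). \tag{3}$$

These are the linear forms $u$ such that $uxq\in\mathcal I(X)$ for all $x\in x_i$ and all forms $q\in\mathcal I(X):F$. Given $F$, the subspace $\mathcal S(i,F)$ depends only on the law of $X$.

Call $F$ *admissible* for $V_i$ if it contains a partial residual and, for each $j\ne i$, either $x_j\subseteq F$ or $M_{ij}=0$.

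**Theorem 1.** *Let Asmps. 1 and 2 hold, and let $F$ be admissible for $V_i$. If $F$ vanishes on $S_i$, then $\mathcal S(i,F)=S_i$. Otherwise $\dim\mathcal S(i,F)<n_i$.*

For example, if $T$ has observed non-descendants and $F$ consists of their coordinates, then $\mathcal S(T,F)=S_T$.

There are two obstructions to identification, and both persist when the graph is known. The first extends the exchange of noises in [6, Thm. 6].

**Theorem 2.** *If $T$ is a parent of all other observed variables, the effect is not identifiable for any $k\ge1$.*

**Theorem 3.** *If $T$ is a parent of $O$ and $k\ge n$, the effect is not identifiable. This remains so if the noise laws are known and have all moments, and $A$ is known to be one of two given matrices with different effects.*

#### § Uncertainty

Thm. 1 also tests the graph. Call an index set $R$ *closed* if $M_{ij}=0$ whenever $i\in R$ and $j\notin R$. Both corollaries assume Asmps. 1 and 2.

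**Corollary 1.** *Let $R$ be closed with $|R|\ge2$. For $i\in R$, put $F_{R,i}=\bigcup_{j\in R\setminus\{i\}}x_j$. Then $\dim\mathcal S(i,F_{R,i})=n_i$ iff $R\setminus\{i\}$ is closed, in which case $\mathcal S(i,F_{R,i})=S_i$. At least one $i\in R$ qualifies.*

**Corollary 2.** *Let $\{r\}$ be closed. Obtain $\widetilde M$ from $M$ by replacing $M_r$ with the $r$-th column block of $I$. For $c\ne r$, let $F_c$ be the $c$-th row block of $\widetilde M^{-1}$. Then $\dim\mathcal S(r,F_c)=n_r$ iff $A_{cr}=0$, in which case $\mathcal S(r,F_c)=S_r$.*

#### § Identification algorithm

> **Algorithm 1.** Input: the law of $X$.
>
> 1. Set $R=\{1,\dots,p\}$.
> 2. While $|R|\ge2$, take the first $i\in R$ with $\dim\mathcal S(i,F_{R,i})=n_i$. Read $M_i$ from this subspace and remove $i$ from $R$.
> 3. Now $R=\{r\}$. Form $\widetilde M$ from the columns already found.
> 4. If $\dim\mathcal S(r,F_c)=n_r$ for some $c\ne r$, read $M_r$ from this subspace. Otherwise report that $V_r$ is a parent of all other variables.

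**Theorem 4.** *Under Asmps. 1 and 2, Alg. 1 returns all of $M$, unless some $V_r$ is a parent of all other observed variables. In that case it reports this fact and returns $M_i$ for every $i\ne r$. In particular, under Asmp. 1 these conclusions hold for every $L$ with $\delta(L)<n$, of any dimension, and almost every $\Lambda$.*

**Theorem 5.** *Let $T$ be a parent of $O$. The effect is identifiable iff $k<n$ and $T$ is not a parent of all other observed variables. Alg. 1 identifies it in all these cases.*

**Remark 2.** For three scalars and $k=1$, Thm. 5 gives the five identifiable and three unidentifiable structures of [6]. Thm. 4 needs neither their fourth-cumulant assumptions nor a nonzero effect. When $k<n$, the form $Q$ can be taken linear for almost every $\Lambda$, and Eq. (3) then needs only constraints of degree at most four.

## 4 Extensions

### 4.1 A Treatment That Is a Parent of Everything

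Thm. 2 concerns all laws at once. For particular laws the obstruction can disappear. Call $Y$ *unconstrained* if $\mathcal I(Y)=0$. All non-Gaussian scalars are unconstrained. So are all nondegenerate non-Gaussian elliptical vectors, such as multivariate $t$ vectors (Lem. 6).

**Theorem 6.** *Let Asmps. 1 and 2 hold, let $T$ be a parent of all other observed variables, and let $\Lambda$ be injective. Suppose that $L$ and $\epsilon_T$ are unconstrained. Among all models that satisfy Asmps. 1 and 2 and yield the same law of $X$, the matrix $M$ is unique if $k\ne n_T$. It takes at most two values if $k=n_T$.*

For instance, with three scalars, a bivariate $t$ confounder and generic loadings, the effect is unique in all eight structures of [6].

### 4.2 A Single Cumulant Tensor

Alg. 1 uses the whole distribution. For scalar variables, one tensor already reaches the threshold $k=n-1$.

**Theorem 7.** *Let all observed variables be scalar and let $k<n$. Fix $d\ge5$. Suppose that $L$ and $\epsilon$ have finite $d$-th moments and that each $\epsilon_i$ has a nonzero $d$-th cumulant. For every such model and almost every $\Lambda$, the output described in Thm. 4 can be computed from the order-$d$ cumulant tensor of $X$. The computation is randomized and succeeds with probability one. It uses polynomially many linear-algebra operations, including an eigendecomposition, on matrices of size polynomial in $n$.*

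No rank or genericity condition is placed on the cumulants of $L$.

**Corollary 3.** *If moreover $X$ has finite moments of order $2d$, a plug-in version applied to $N$ i.i.d. observations has error $O_P(N^{-1/2})$ for each such model.*

## 5 Related Work

Kuroki and Pearl [1] and Miao et al. [2] identify effects from two proxies with known roles. Xie et al. [3] select valid proxies in linear models, using two groups of size $k$. Vollmer et al. [8] allow a single vector-valued proxy whose generating mechanism is known.

Within lvLiNGAM, Kivva et al. [4] use one isolated proxy per confounder. Tramontano et al. [5] use one proxy for several independent confounders, with a known graph and a cumulant order that grows with their number. Li and Liu [6], the starting point of this paper, introduce agnostic proxies. General identifiability and equivalence theories [9, 10] allow rich latent graphs, but rest on overcomplete ICA with independent scalar sources [11, 12]. In our terms, all these confounders have $\delta\le1$.

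Tramontano, Drton and Etesami [13] allow nonlinear confounding on a known mixed graph. They exploit independences among the error terms, and generally none is left when $L$ affects every variable. Vector-valued sources appear in independent subspace analysis [14] and in causal ordering of groups [15], both with invertible mixing.

Several of our tools have earlier sources:

- Removing summands by differentiating $\Psi$ is the classical method behind the Darmois–Skitovich theorem [7]. Ben-Moshe [16] applies it to dependent mismeasured regressors.
- The ideal $\mathcal I(Y)$ adapts the apolar ideal of a form [17].
- The proof of Thm. 7 combines Harrison's center of a form [18] with the lifting to symmetric squares used in overcomplete ICA [19].

## 6 Conclusion

An arbitrary confounder can be eliminated as soon as the observed dimension exceeds its own, provided some observed variable other than $T$ is not a child of $T$. Neither condition can be dropped. Within these limits, ignorance of the proxies' causal roles costs nothing in identifiability.

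**Limitations.** The observed equations are linear. The generic statements concern a confounder that acts on every observed variable, so sparse loadings must be checked against Asmp. 2. Thms. 2 and 3 do not rule out identification in smaller classes of laws. Cor. 3 is pointwise and covers only scalar variables, and we report no experiments.

## A Important Lemmas

### § Differential constraints

**Lemma 1.** *Let $q$ be a form.*

1. *If $yq\in\mathcal I(Y)$ for every coordinate form $y$, then $q\in\mathcal I(Y)$.*
2. *For a linear map $C$, $q\circ C\in\mathcal I(Y)$ implies $q\in\mathcal I(CY)$. The converse holds if $C$ is injective.*
3. *If $u\in\mathcal I_1(Y)$, then $u(Y)$ is Gaussian.*
4. *If $Y$ and $Y'$ are independent and $q$ lies in two of $\mathcal I(Y)$, $\mathcal I(Y')$ and $\mathcal I(Y+Y')$, then it lies in the third.*

*Proof.* (1) A distribution on a ball whose first partial derivatives are polynomials is itself a polynomial.

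(2) Suppose $(q\circ C)(\partial)\Psi_Y=P$ near $0$, with $P$ a polynomial. For a mollifier $\theta_\tau$, the chain rule gives

$$q(\partial)\big[(\Psi_Y*\theta_\tau)\circ C^\top\big]=(P*\theta_\tau)\circ C^\top$$

on a fixed smaller ball. As $\tau\to0$, the bracket converges uniformly to $\Psi_{CY}$. Hence $q(\partial)\Psi_{CY}=P\circ C^\top$.

Now let $C^+$ be a left inverse of $C$, and let $q\in\mathcal I(CY)$. The form $q\circ CC^+-q$ pulls back to zero under $C$, so it lies in $\mathcal I(CY)$. Thus $(q\circ C)\circ C^+\in\mathcal I(CY)$. The implication already proved, applied to $C^+$, gives $q\circ C\in\mathcal I(Y)$.

(3) By (2) and (1), $1\in\mathcal I(u(Y))$. Apply the Marcinkiewicz Theorem.

(4) Near $0$ we have $\Psi_{Y+Y'}=\Psi_Y+\Psi_{Y'}$. □

*Proof of Prop. 1.* The space of degree-$m$ forms has dimension of order $m^{\dim Y-1}$, so $\delta(Y)\le\dim Y$. Next, $\delta(Y)=0$ iff $h_Y$ is eventually zero. By Lem. 1(1), this means $1\in\mathcal I(Y)$, that is, $Y$ is Gaussian. Finally, Lem. 1(2) gives $h_{CY}\le h_Y$, and Lem. 1(4) gives $h_{Y+Y'}\le h_Y+h_{Y'}$. □

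**Lemma 2.** *For each $m$, the subspace $\mathcal I_m(Y)$, represented by its orthogonal projector, is a Borel function of the law of $Y$.*

*Proof.* Consider the laws whose characteristic function has no zero on $\{|\xi|\le1/j\}$. They form an open set, on which $\Psi$ depends continuously on the law, uniformly on that ball.

Let $\mathcal I_{m,j}$ consist of the degree-$m$ forms $q$ such that $\partial^\alpha q(\partial)\Psi=0$ on the open ball for all $|\alpha|=j$. Test this condition against a countable dense set of test functions. This exhibits $\mathcal I_{m,j}$ as the common kernel of countably many linear functionals of $q$, each continuous in the law. So $\mathcal I_{m,j}$ is Borel. These subspaces increase with $j$ and eventually equal $\mathcal I_m$. □

### § Faithfulness

We use the following standard fact [20, Thm. 3.1 and Prop. 3.12]. The zero divisors modulo a proper homogeneous ideal $J$ are the union of finitely many homogeneous primes. Each of these primes equals $J:\{q\}$ for some form $q\notin J$.

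**Lemma 3.** *For each $Y\in\mathbb R^n$ there are finitely many homogeneous primes such that a form detects $Y$ iff it lies in none of them. There is also a finite set $W(Y)\subset\mathbb C^n\setminus\{0\}$ such that every form with no zero in $W(Y)$ detects $Y$.*

*Proof.* If $Y$ is Gaussian, every form detects it, and we take both collections empty. Otherwise, apply the stated fact to $\mathcal I(Y)$. By Lem. 1(1), none of the primes contains all coordinate forms. By the Nullstellensatz, each therefore has a nonzero complex zero. Put one such zero for each prime into $W(Y)$. □

*Proof of Prop. 2.* It suffices to consider $G=M\Lambda$. Let $\mathcal B$ be the set of $G$ violating Asmp. 2.

*The set $\mathcal B$ is Borel.* Condition (b) consists of countably many equalities between subspaces computed from the $\mathcal I_m(GL)$. A real vector space is not a finite union of proper subspaces. So condition (a) says that some $\mathcal I_m(GL)$ is contained in none of the primes attached to $Y_1,\dots,Y_p$. Both conditions are Borel by Lem. 2.

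*For each $G_0$, almost every invertible $g$ has $gG_0\notin\mathcal B$.* Put $Y=G_0L$. Since $\delta(Y)<n$, there is a nonzero form $Q_0\in\mathcal I(Y)$. If $k<n$, it can be chosen linear. Then $Q=Q_0\circ g^{-1}$ lies in $\mathcal I(gY)$.

For $w\in\mathbb C^n\setminus\{0\}$, the map $h\mapsto Q_0(hw)$ is a nonzero polynomial in the entries of the matrix $h$. Hence, for almost every real $g$, the form $Q$ has no zero in $\bigcup_{i\ge1}W(Y_i)$. This gives (a).

Each partial residual contains a nonzero linear form $f$. For almost every $g$, the form $f\circ g$ has no zero in $W(Y)$. Then $f$ detects $gY$, which gives (b).

By Fubini's theorem, $\{(g,G_0):gG_0\in\mathcal B\}$ is null. So $g^{-1}\mathcal B$ is null for some invertible $g$, and $\mathcal B$ is null. □

### § Separation

Write $J_i=\mathcal I(Y_i)$ for $0\le i\le p$.

**Lemma 4.** *Under Asmp. 1, for $i\ge1$, the linear forms in $J_i$ are exactly those vanishing on $S_i$. Each of $x_i$ and $\rho_i$ detects $Y_i$. Moreover, $\rho_i\subset J_j$ for $j\notin\{0,i\}$.*

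*Proof.* Since $M_i$ is injective, $q\in J_i$ iff $q\circ M_i\in\mathcal I(\epsilon_i)$. The first claim follows from Lem. 1(3) and Asmp. 1. Both $x_i$ and $\rho_i$ pull back under $M_i$ to the full set of coordinates of $\mathbb R^{n_i}$, so the second follows from Lem. 1(1). The third holds because $\rho_i\circ M_j=0$. □

**Lemma 5.** *Under Asmps. 1 and 2(a), $\mathcal I(X)=J_0\cap J_1\cap\dots\cap J_p$.*

*Proof.* The inclusion $\supseteq$ follows from Lem. 1(4). Conversely, take a form $q\in\mathcal I(X)$, an index $i\ge1$, and $\rho\in\rho_i$. The product $\rho Qq$ lies in $\mathcal I(X)$, in $J_0$, and in every $J_j$ with $j\notin\{0,i\}$. By Lem. 1(4), it lies in $J_i$. Both $\rho_i$ and $Q$ detect $Y_i$, so $q\in J_i$. This holds for every $i\ge1$, and Lem. 1(4) then gives $q\in J_0$. □

## B Proof of Theoretical Results in Sec. 3.2

*Proof of Thm. 1.* Take $x\in x_i$ and a form $q\in\mathcal I(X):F$. By Lem. 5, $Fq\subset J_j$ for every $j$. We claim that $xq\in J_j$ for all $j\ne i$.

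- If $j=0$, then $F$ detects $Y_0$ by Asmp. 2(b), so $q\in J_0$.
- If $x_j\subseteq F$, then $F$ detects $Y_j$ by Lem. 4, so $q\in J_j$.
- If $M_{ij}=0$, then $x\in J_j$.

Hence $uxq\in\mathcal I(X)$ for every linear form $u$ vanishing on $S_i$. The same holds for $u\in F$, by the choice of $q$. Therefore

$$\mathcal S(i,F)\subseteq S_i\cap\ker F.$$

This settles the case where $F$ does not vanish on $S_i$.

Suppose now that $F$ vanishes on $S_i$. For $\rho\in\rho_i$ and $f\in F$, the product $f\rho Q$ lies in every $J_j$. So $\rho Q\in\mathcal I(X):F$. Any linear form $u$ appearing in Eq. (3) therefore satisfies $ux\rho Q\in\mathcal I(X)\subseteq J_i$ for all $x\in x_i$ and $\rho\in\rho_i$. Since $x_i$, $\rho_i$ and $Q$ all detect $Y_i$, we get $u\in J_i$. By Lem. 4, $u$ vanishes on $S_i$. Thus $S_i\subseteq\mathcal S(i,F)$. □

*Proof of Thm. 2.* Let $E\in\mathbb R^{n_T}$ and $L\in\mathbb R^k$ together have i.i.d. uniform coordinates. Put $\epsilon_T=BE$ with $B$ invertible. This noise satisfies Asmp. 1, since its nonzero linear combinations are bounded and nonconstant.

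Fix the other noise laws and all edge weights except those leaving $T$. Since $T$ is a root, this fixes $M_j$ for $j\ne T$. With $C=M_TB$,

$$X=CE+GL+\sum_{j\ne T}M_j\epsilon_j,\qquad M_{OT}=C_OC_T^{-1},$$

where $C_O$ and $C_T$ are row blocks of $C$.

All blocks $A_{jT}$ with $j\ne T$ are free. So $(B,(A_{jT})_{j\ne T},\Lambda)\mapsto(C,G)$ is a diffeomorphism between open sets of full measure. By Fubini's theorem, a function as in Def. 4 would return $C_OC_T^{-1}$ for almost every $(C,G)$.

Now exchange the first columns of $C$ and $G$. This preserves Lebesgue measure and the law of $X$. It preserves $C_OC_T^{-1}$ only if the first column $g$ of $G$ satisfies $g_O=C_OC_T^{-1}g_T$, which happens on a null set. This is a contradiction. □

*Proof of Thm. 3.* It suffices to treat $k=n$, because further coordinates of $L$ can be set to zero. Fix noise laws with all moments, so that $\Psi_\epsilon$ is smooth near $0$. Fix $A,A'$ with $M_{OT}\ne M'_{OT}$. We construct a random law for $L$ whose randomness hides the difference between the two models.

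*Step 1: a law that can be perturbed freely.* Let $w(x)=(1+|x|)^{-n-1}$. Convolve its normalization with a Schwartz probability density whose Fourier transform is supported in the unit ball. The result $p_0$ is bounded above and below by positive multiples of $w$. Its characteristic function $\varphi_0$ vanishes outside the unit ball.

Let $\mathcal E$ be the real Banach space of $C^{n+1}$ functions $\Gamma$ on $\{|\xi|\le2\}$ with $\Gamma(0)=0$ and $\Gamma(-\xi)=\overline{\Gamma(\xi)}$. Let $\chi$ be a smooth, real, even cutoff that equals $1$ on the unit ball and is supported in $\{|\xi|<2\}$.

If $\|\Gamma\|\le1$, integration by parts shows that $\chi(e^\Gamma-1)$ is the Fourier transform of a real function $r$ with $|r|\le c\|\Gamma\|w$ and $\int r=0$. Since $w*w\le c'w$, we get $|p_0*r|\le c''\|\Gamma\|p_0$. So there is $\gamma>0$ such that, whenever $\|\Gamma\|\le\gamma$, the function $p_0+p_0*r$ is a probability density. Its characteristic function is $\varphi_0e^\Gamma$.

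*Step 2: one family of laws for all loadings.* Let $\mathcal U$ be a closed cube of matrices in the interior of a larger closed cube of invertible matrices. For small $\eta>0$, put

$$h_G(\xi)=\Psi_\epsilon(\eta M^\top G^{-\top}\xi)-\Psi_\epsilon(\eta M'^\top G^{-\top}\xi).$$

The map $G\mapsto h_G\in\mathcal E$ is smooth on the larger cube. It tends to zero with each of its derivatives as $\eta\to0$.

Multiply this map by a smooth cutoff in $G$ that equals $1$ on $\mathcal U$ and is supported in the interior of the larger cube. Expand the product in a real trigonometric series, ordered by increasing frequency. The coefficients decay faster than any power. For small enough $\eta$, this gives

$$h_G=\sum_{m\ge1}t_m(G)h_m\quad(G\in\mathcal U),\qquad |t_m|\le1,\qquad \sum_m m^2\|h_m\|\le\gamma.$$

Equip $\Omega=[-1,1]^{\mathbb N}$ with the product of uniform laws. For $\omega\in\Omega$, Step 1 provides a vector $L_\omega$ such that $\eta L_\omega$ has characteristic function $\varphi_0\exp(\sum_m\omega_mm^2h_m)$.

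Let $P_{G,\omega}$ and $P'_{G,\omega}$ be the laws of $M\epsilon+GL_\omega$ and $M'\epsilon+GL_\omega$. They are weakly continuous in $(G,\omega)$. Put $s_m(G)=t_m(G)/m^2$. Multiplying both vectors by $\eta G^{-1}$ and comparing characteristic functions gives

$$P_{G,\omega}=P'_{G,\omega+s(G)}\qquad\text{whenever }\omega,\ \omega+s(G)\in\Omega. \tag{4}$$

*Step 3: contradiction.* Suppose a Borel function $\Phi$ is correct under both $A$ and $A'$, for every $\omega$ and almost every loading matrix. By Fubini's theorem, there is a $G\in\mathcal U$ such that

$$\Phi(P_{G,\omega})=M_{OT}\quad\text{and}\quad\Phi(P'_{G,\omega})=M'_{OT}\qquad\text{for almost every }\omega.$$

The set of $\omega$ allowed in Eq. (4) is a product of intervals, of measure $\prod_m(1-|s_m(G)|/2)>0$. Translation by $s(G)$ maps it onto a product of intervals of the same lengths, and is measure preserving between the two sets. So for some $\omega$, the function $\Phi$ is correct on both sides of Eq. (4). This forces $M_{OT}=M'_{OT}$, a contradiction. □

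*Proof of Cor. 1.* The set $F_{R,i}$ is admissible because $R$ is closed and $|R|\ge2$. It vanishes on $S_i$ iff $M_{ji}=0$ for all $j\in R\setminus\{i\}$, that is, iff $R\setminus\{i\}$ is closed. Apply Thm. 1. The last element of $R$ in a topological order qualifies. □

*Proof of Cor. 2.* Let $\widetilde A$ be $A$ with its $r$-th column block set to zero. Since $M_{rj}=0$ for $j\ne r$, we have $(I-\widetilde A)M_j=(I-A)M_j$ for these $j$. Hence $\widetilde M^{-1}=I-\widetilde A$.

So $F_c$ is the partial residual $x_c-\sum_{j\ne r}A_{cj}x_j$, and it is admissible for $V_r$. Finally, $F_c=\rho_c+A_{cr}x_r$ gives $F_cM_r=A_{cr}$. Apply Thm. 1. □

*Proof of Thm. 4.* By Cor. 1, the loop keeps $R$ closed, never stalls, and returns correct columns. If $R\setminus\{i\}$ is closed, then $M$ is block triangular, and so is $A=I-M^{-1}$. Hence $A_{ji}=0$ for $j\in R\setminus\{i\}$. A parent of all other variables therefore cannot be removed in the loop. Cor. 2 justifies the last step, and Prop. 2 gives the final claim. □

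*Proof of Thm. 5.* Necessity follows from Thms. 2 and 3. Sufficiency follows from Thm. 4, since $\delta(L)\le k<n$. It remains to check that the output is a Borel function of the law. Each $\mathcal S(i,F)$ arises from the subspaces $\mathcal I_m(X)$ by countably many linear-algebra operations, so Lem. 2 applies. On laws where the algorithm fails to produce $M_{OT}$, define the output to be $0$. □

## C Extension 1: A Treatment That Is a Parent of Everything

**Lemma 6.** *Every invertible affine image of a spherically symmetric non-Gaussian vector is unconstrained.*

*Proof.* Translations do not change $\mathcal I$. By Lem. 1(2), we may therefore take $Y$ spherically symmetric. Suppose $0\ne q\in\mathcal I_m(Y)$. Averaging $q^2$ over the orthogonal group gives $|x|^{2m}\in\mathcal I(Y)$. So $\Delta^m\Psi_Y$ is a polynomial near $0$.

By elliptic regularity, $\Psi_Y$ is analytic there. Being radial, it equals $\sum_jc_j|\xi|^{2j}$. For $j\ge m$, $\Delta^m|\xi|^{2j}$ is a nonzero multiple of $|\xi|^{2j-2m}$. Thus only finitely many $c_j$ are nonzero, and $Y$ is Gaussian, a contradiction. □

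*Proof of Thm. 6.* Mark a competing model with primes. Alg. 1 runs identically on both models. Hence $M'_j=M_j$ for $j\ne T$, and $T$ is a root in both.

In each model, $x_T$ lies in $J_j$ for $j\notin\{0,T\}$, and it detects both $Y_T$ and $Y_0$. By Lem. 5,

$$J_T\cap J_0=\mathcal I(X):x_T=J'_T\cap J'_0.$$

Taking the quotient by $Q'$ gives $J'_T=(J_T:Q')\cap(J_0:Q')$.

Let $H$ be the range of $G$. Since $\epsilon_T$ and $L$ are unconstrained, Lem. 1(2) shows that $J_T$ and $J_0$ are the ideals of the subspaces $S_T$ and $H$. These ideals are prime, so each quotient is either the ideal itself or the whole ring. Comparing linear forms and using Lem. 4 yields

$$S'_T\in\{S_T+H,\ S_T,\ H,\ \{0\}\}.$$

Since $\dim S'_T=n_T$, either $S'_T=S_T$, or else $S'_T=H$ and $k=n_T$. □

## D Extension 2: A Single Cumulant Tensor

Let $K$ be a symmetric tensor of order $d\ge5$ on $\mathbb R^n$. Write $K(q)$ for its contraction with a quadratic form $q$. Call the line through $b$ *isolated* if, for some $q$,

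$$q(b)=1\quad\text{and}\quad K(q)=c\,b^{\otimes(d-2)}\ \text{ with }c\ne0.$$

**Lemma 7.** *If $q$ isolates $b$, and $b'$ spans a different isolated line, then $q(b')=0$. In particular, there are at most $n(n+1)/2$ isolated lines.*

*Proof.* Let $q'$ isolate $b'$. Contracting $K$ with both forms gives

$$c\,q'(b)\,b^{\otimes(d-4)}=c'q(b')\,b'^{\otimes(d-4)}.$$

Since $d\ge5$ and $b,b'$ are not parallel, both sides vanish. The tensors $b^{\otimes2}$ of distinct isolated lines are therefore linearly independent. □

Let $\mathcal W\subseteq\mathrm{Sym}^2(\mathbb R^n)$ be the span of all contractions of $K$ in its last $d-2$ slots. By symmetry, $K\in\mathcal W\otimes\mathcal W\otimes(\mathbb R^n)^{\otimes(d-4)}$. For $\pi\in\mathrm{End}(\mathcal W)$, let $\pi_{12}$ and $\pi_{34}$ denote its action on the indicated slots. Define the linear space

$$\mathcal C=\{\pi\in\mathrm{End}(\mathcal W):\pi_{12}K\text{ is symmetric}\}.$$

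**Lemma 8.** *For almost every $\pi\in\mathcal C$ and every isolated $b$, the tensor $b^{\otimes2}$ is an eigenvector of $\pi$ whose eigenvalue is real, nonzero and algebraically simple.*

*Proof.* We first show that any $\pi,\sigma\in\mathcal C$ commute. Symmetry gives $\pi_{12}K=\pi_{34}K$ and $\sigma_{12}K=\sigma_{34}K$. The tensor

$$K'=\pi_{12}(\sigma_{34}K)=\sigma_{34}(\pi_{12}K)$$

is symmetric in the slots $\{3,\dots,d\}$ and in the slots $\{1,2,5,\dots,d\}$. These sets overlap because $d\ge5$, so $K'$ is fully symmetric.

Now $K'=(\pi\sigma)_{12}K=(\sigma\pi)_{34}K$. Exchanging the two pairs of slots gives $(\pi\sigma)_{12}K=(\sigma\pi)_{12}K$. By the definition of $\mathcal W$, it follows that $\pi\sigma=\sigma\pi$.

Let $q$ isolate $b$. Contracting $K(q)$ further shows that $b^{\otimes2}\in\mathcal W$. The map $\sigma_b(s)=\langle q,s\rangle b^{\otimes2}$ is a rank-one projection. It lies in $\mathcal C$, because $(\sigma_b)_{12}K=c\,b^{\otimes d}$.

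Every $\pi\in\mathcal C$ thus preserves the range and the kernel of $\sigma_b$. Adding $t\sigma_b$ to $\pi$ shifts the eigenvalue of $b^{\otimes2}$ by $t$ and leaves the other eigenvalues fixed. That eigenvalue is therefore nonzero and simple for all but finitely many $t$. Fubini's theorem and Lem. 7 finish the proof. □

*Proof of Thm. 7.* The cumulant tensor of $X$ is

$$K=\sum_{i=1}^n\kappa_iM_i^{\otimes d}+G^{\otimes d}K_L,\qquad\kappa_i\ne0,$$

where $K_L$ is that of $L$. Since $k<n$, the following three conditions hold for almost every $\Lambda$:

- $G$ is injective.
- The range of $G$ contains no $M_i$.
- No partial residual vanishes at $Gb_0$, for any of the finitely many isolated lines $b_0$ of $K_L$.

*The isolated lines.* Choose a linear form $v$ that vanishes on the range of $G$ and has $v(M_i)=1$. Then $\rho_iv$ isolates $M_i$. Suppose $q$ isolates any other line $b$. Lem. 7 gives $q(M_i)=0$ for all $i$, so

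$$c\,b^{\otimes(d-2)}=G^{\otimes(d-2)}K_L(q\circ G).$$

Hence $b=Gb_0$, where $b_0$ is isolated for $K_L$.

*Computing them.* Obtain $\mathcal C$ from a linear system with $O(n^4)$ unknowns and $O(n^d)$ equations. Draw $\pi$ from a standard Gaussian law on $\mathcal C$. Among the eigenvectors with real, nonzero, simple eigenvalues, retain those proportional to a square $b^{\otimes2}$. Keep $b$ if the linear system $K(q)=b^{\otimes(d-2)}$ has a solution with $q(b)\ne0$. The value $q(b)$ does not depend on the solution, because $b^{\otimes2}\in\mathcal W$. By Lem. 8, this procedure almost surely lists exactly the isolated lines.

*Selecting the columns.* In Alg. 1, replace $\mathcal S(i,F)$ by the span of the listed vectors $b$ with $b_i\ne0$ and $F(b)=0$. If $F$ is admissible, this excludes every $Gb_0$ and every $M_j$ with $j\ne i$. It includes $M_i$ iff $F$ vanishes on $S_i$. The conclusion of Thm. 1 therefore holds for the replacement, and the proofs of Cors. 1 and 2 and Thm. 4 apply unchanged. □

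*Proof of Cor. 3.* The sample cumulant tensor has error $O_P(N^{-1/2})$. Extend maps on $\mathcal W$ by zero on $\mathcal W^\perp$. Obtain $\pi$ by projecting one fixed Gaussian matrix onto the estimate of $\mathcal C$. Throughout, treat as zero every singular value, eigenvalue gap and tested quantity smaller than $1/\log N$.

Suppose the inputs of a step have error $O_P(N^{-1/2})$. A singular value or tested quantity whose true value is zero is then $O_P(N^{-1/2})$. A multiple eigenvalue splits by $O_P(N^{-a})$ for some $a>0$. Quantities whose true value is nonzero converge to that value. So, with probability tending to one, every discrete decision in the step is correct.

Given correct decisions, truncated singular subspaces, truncated pseudoinverses and eigenvectors of simple eigenvalues are locally Lipschitz in the inputs. The outputs of the step therefore have error $O_P(N^{-1/2})$. Induction over the finitely many steps proves the claim. □
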